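# OUTER APPROXIMATION IN FIXED DIMENSION: LINEAR VERTEX STORAGE WITH ARBITRARY VALID CUTS, AND A LOWER BOUND FOR SUPPORTING CUTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Outer approximation is one of the oldest ways to minimize a concave function $f$ over a compact convex set $D\subset R^n$. The algorithms of Hoffman [5] and of Thieu, Tam and Ban [9] keep a polytope $S_k\supset D$ together with its vertex set $V_k$. The best vertex $x^k$ gives a lower bound for the optimal value. The next polytope is obtained by a *valid cut*, that is, by intersecting $S_k$ with a halfspace containing $D$. The main obstacle for these methods is the growth of $V_k$. We ask how small $V_k$ can be kept by a suitable choice of the cuts.

The update of $V_k$ in [9], a form of the double description method [8], was refined by Horst, de Vries and Thoai [6] and by Chen, Hansen and Jaumard [3]. These refinements do not affect the size of $V_k$. If a polytope with $v$ vertices is built from its facet inequalities, two applications of McMullen's theorem [7] give $|V_k|=O(v^{\lfloor n/2\rfloor^2})$ for fixed $n$. Avis, Bremner and Seidel [1] showed that the usual orders of insertion can indeed produce very large intermediate polytopes. The closest earlier result is that of Bremner [2]. In polar form, he found polytopes for which every order of the facet inequalities raises the number of vertices to a power of $v$ whose exponent grows like $\sqrt n$. We know of no earlier upper bound, for any kind of cuts, with an exponent independent of $n$.

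We show that general valid cuts bring the exponent down to one, and that supporting cuts cannot do so. Let $n$ be fixed and let $S_1$ be a simplex.

1) Every simplicial $n$-polytope in $S_1$ with $v$ vertices is reached exactly by finitely many cuts, with $|V_k|=O(v)$ throughout. The same holds whenever the number of vertices per facet is bounded.

2) Every polytope in the interior of $S_1$ with $v$ vertices, including those of Bremner, is the limit of a sequence of cuts with $|V_k|=O(v)$.

3) If $D\subset\operatorname{int}S_1$, the number of vertices that must be stored to prove a strict lower bound on $f$ is, up to a factor depending only on $n$, the least number of vertices of a single enclosing polytope in $S_1$ that proves it.

4) There are linearly constrained problems whose optimal value is proved with $|V_k|=O(v)$ by valid cuts, whereas cuts supporting $D$ require $\Omega(v^{\lfloor n/2\rfloor})$ vertices.

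Results 1)–3) are existence statements about storage. Our cuts depend on the polytope to be reached, and they need neither touch $D$ nor remove $x^k$. We give no bound on their number, and the constants grow very fast with $n$.

Section 2 introduces the notions we need and states a theorem on the removal of one point. Section 3 describes the cuts, and Section 4 completes the proof of that theorem. Results 1)–3) are derived in Section 5. The last section gives the example for 4).

## 2. THE REMOVAL THEOREM

We use homogeneous coordinates. A *point* is a vector of $R^{n+1}$ with positive last coordinate, and a *form* is a linear function on $R^{n+1}$. A *list* $X$ is a finite family of points, called its *entries*; repetitions are allowed. We write $[X]$ for the cone generated by $X$ and identify it with the corresponding polytope in $R^n$. A form is *valid* for a set if it is nonnegative on it.

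We recall the usual update rule ([8]; [9], Section 4). The polytope $[X]\cap\{r\geqslant0\}$ is generated by the entries with $r\geqslant0$ and the *crossing points*

$$r(z)\,w-r(w)\,z,\qquad w,z\in X,\quad r(w)<0<r(z).\tag{1}$$

It is enough to use the pairs that span edges.

We say that $S$ can be *cut down to* $S'$ *within* $N$ if finitely many cuts lead from $S$ to $S'$ and every polytope on the way has at most $N$ vertices. All these cuts are then valid for $S'$.

**PROPOSITION 1.** *Let $Y$ span $R^{n+1}$ and let $E$ be a list. Let $Y'$ consist of the entries of $Y$ lying on a facet of $[Y]$ whose form is negative at some entry of $E$. Then $[Y\cup E]$ can be cut down to $[Y]$ within $|Y|+c$, where $c$ depends only on $|Y'|+|E|$.*

*Proof.* There are at most $2^{|Y'|}$ such facets. Cutting along them, in any order, gives $[Y]$. A point $z\in[Y\cup E]\setminus[Y]$ lies on a segment from $[Y]$ to $[E]$, and this segment leaves $[Y]$ through one of these facets. Hence $z\in[Y'\cup E]$. So every vertex of an intermediate polytope is a vertex of $[Y]$, or a vertex of the intersection of $[Y'\cup E]$ with the cuts made so far. Rule (1) bounds the number of the latter. ∎

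A *frame* of $X$ is a finite set $H$ of valid forms, with common kernel $L=L(H)$, such that:

(F1) the entries lying in $L$ span $L$;

(F2) each $h\in H$ is positive at some entry $z_h$ at which the other members of $H$ vanish.

A list that has a frame spans $R^{n+1}$, and the empty set is a frame of every spanning list. For each $I\subset H$, the entries in $L(I)$ span $L(I)$. By (F2), a valid form that vanishes on $L$ is a nonnegative combination of $H$.

Fix a palette of $v\geqslant1$ *colours*. Each entry will either have one of these colours or be *white*; white does not count as a colour. An *$M$-list* has at most $M$ white entries and at most $M$ entries of each colour. For a nonzero linear function $\xi$ on $L$, put

$$N_X(\xi)=\{z\in X:\ g(z)=0\text{ for some form }g\text{ valid for }X\text{ with }g|_L=\xi\}.$$

The *depth* of a point $p\in L$, relative to $X$ and $H$, is the largest number of colours in a set $N_X(\xi)$ with $\xi\ne0$ and $\xi(p)\leqslant0$. Adding white entries for which $H$ is valid preserves the frame and does not increase the depth.

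**PROPOSITION 2.** *Let $H$ be a frame of $X$. Let $X^\nu\to X$ entry by entry, with the colours and the signs of all $h\in H$ preserved. Let $\xi^\nu\to\xi\ne0$, and let $p^\nu\to p$ in $L$. Then, for large $\nu$, $H$ is a frame of $X^\nu$, we have $N_{X^\nu}(\xi^\nu)\subset N_X(\xi)$ as sets of indices, and the depth of $p^\nu$ relative to $X^\nu$ is at most that of $p$ relative to $X$.*

*Proof.* Conditions (F1) and (F2) clearly persist. Suppose that, for infinitely many $\nu$, a form $g^\nu$ is valid for $X^\nu$, restricts to $\xi^\nu$ and vanishes at $z^\nu$. Write

$$g^\nu=e(\xi^\nu)+\sum_{h\in H}a_h^\nu h,$$

where $e$ is a fixed linear extension operator. Evaluation at $z_h^\nu$ bounds every $a_h^\nu$ from below. Evaluation at $z^\nu$ then bounds $a_h^\nu$ from above whenever $h(z)>0$.

Let $H_0=\{h\in H:h(z)=0\}$. A subsequence of $g^\nu-\sum_{H_0}a_h^\nu h$ converges to a form $g$. This form restricts to $\xi$, vanishes at $z$, and is nonnegative at the entries in $L(H_0)$. Adding a large multiple of $\sum_{H_0}h$ makes it valid. Thus $z\in N_X(\xi)$.

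For the last assertion, apply this inclusion to convergent subsequences of functions $\xi^\nu$ of norm one with $\xi^\nu(p^\nu)\leqslant0$. ∎

**THEOREM 1.** *For all $n\geqslant1$, $\kappa\geqslant0$ and $M\geqslant1$ there is a constant $C=C(n,\kappa,M)$ with the following property. If $Y$ is an $M$-list with a frame $H$, and the point $p\in L(H)$ has depth at most $\kappa$, then $[Y\cup\{p\}]$ can be cut down to $[Y]$ within $Cv$.*

The proof is by induction on $\kappa$. If $\kappa=0$, a facet whose form is negative at $p$ contains only white entries, and Proposition 1 applies. In the next two sections $\kappa\geqslant1$, and the theorem is assumed for $\kappa-1$ and all $M$. A number is called *bounded* if it has a bound depending only on $n,\kappa,M$.

The idea is to let $p$ move continuously into $[Y]$ while a bounded number of shallow cuts keep it outside the actual polytope. These cuts create a bounded number of moving points of each colour. Each such point has depth at most $\kappa-1$ once a suitable colour is turned white. We can therefore follow the motion in small steps, replacing one point at a time.

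## 3. DESCRIPTION OF THE CUTS

*a) A reduction.* Let $Y_0$ be the white part of $Y$. The cone $[Y_0]$, which may be $\{0\}$, is defined by a bounded number of inequalities $\mu_i\geqslant0$. Apply rule (1), with all pairs, to $Y_0\cup\{p\}$ for $\mu_1,\mu_2,\dots$ in turn. Regard $p$ and all new entries as white, and adjoin the coloured part of $Y$ to each list obtained. This gives a decreasing chain of polytopes from $[Y\cup\{p\}]$ to $[Y]$, with a bounded number of white entries throughout.

It suffices to treat one link of this chain. From now on $Y$ denotes the list after the link, $\mu$ the form used, and $W$ the set of discarded white entries, scaled so that $\mu=-1$ on $W$. We have to cut $[Y\cup W]$ down to $[Y]$. The following properties hold.

(R1) If $y\in Y$ is white and $w\in W$, then $\mu(y)\geqslant0$ and $y+\mu(y)w\in[Y]$.

(R2) $H$ is a frame of $Y$ and is valid for $W$.

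(R3) If $g$ is valid for $Y$, $g|_L\neq0$, and $g(w)\leqslant0$ for some $w\in W$, then $N_Y(g|_L)$ has at most $\kappa$ colours.

The first two are immediate. For the third, note that $w\in\alpha p+[Y_0]$ with $\alpha>0$, because $\mu(w)<0$. Hence $g(p)\leqslant0$. The present list differs from the original one only by added white entries, so the bound on the depth applies.

*b) The motion and its cells.* Consider the pointed polyhedron of forms

$$\Pi=\{g:\ g\geqslant0\text{ on }Y,\ \ g\geqslant-1\text{ on }W\}.$$

Choose $q$ in the relative interior of $[Y]\cap L$ so that vertices of $\Pi$ with different restrictions to $L$ take different values at $q$. A form $g$ valid for $Y$ has $g(q)\geqslant0$, with equality only if it is a nonnegative combination of $H$.

For a *time* $s\geqslant0$, put $w_s=w+sq$. For $A\subset Y\cup W$, let $A_s$ be obtained from $A$ by replacing each $w\in W$ by $w_s$. The polytopes

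$$K_s=[Y\cup W_s]$$

decrease with $s$. Every facet form of $[Y]$ is positive at $q$ or valid for $W$. Hence $K_s=[Y]$ for large $s$.

For $g\in\Pi$, let $Z(g)$ be the set of entries of $Y\cup W$ whose inequalities are tight at $g$. A *cell* is a set $Z(g)$ that meets $W$. For a cell $Z$, put

$$\Pi_Z=\{g\in\Pi:Z(g)\supset Z\},\qquad G_Z(s)=\{g:\ g\text{ is valid for }K_s,\ g=0\text{ on }Z_s\}.$$

For $s>0$, the sets $G_Z(s)$ and $\Pi_Z$ have the same members with $g(q)=1/s$. The set $G_Z(0)$ is the recession cone of $\Pi_Z$.

A subset $A$ of a cell that meets $W$ lies in a smallest cell $Z$, its *closure*. Tightness on $A$ already defines $\Pi_Z$. Therefore

$$g\text{ valid for }K_s,\quad g(q)>0,\quad g=0\text{ on }A_s\quad\Longrightarrow\quad g\in G_Z(s).\tag{2}$$

Let $Y^+$ be the set of white $y\in Y$ with $\mu(y)>0$. By (R1),

$$g(y)\geqslant\mu(y)\quad\text{for all }g\in\Pi_Z\text{ and all white }y\in Y.\tag{3}$$

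In particular, no cell meets $Y^+$.

By (R2), $g(q)$ is positive on $\Pi_Z$. Denote its minimum by $1/d_Z$ and its supremum by $1/b_Z$, where $b_Z=0$ is allowed. For a cell with only white entries, a *white cell*, let $O_Z$ be the open interval $(b_Z,d_Z)$. Add $0$ to $O_Z$ if some member of $G_Z(0)$ is positive at $q$ and at all coloured entries; in that case $b_Z=0$. Thus $O_Z$ is an interval, possibly empty, which is open in $[0,\infty)$.

We need two more terms.

- A form $\varphi\in G_Z(s)$ *exposes* $Z$ at time $s$ if $\varphi(q)=1$ and $\varphi$ is positive at all entries of $Y\cup W_s$ outside $Z_s\cup Y^+$.
- A cell $Z$ is *light* at time $s$ if there is a colour $c$ such that, for every $g\in G_Z(s)$ with $g(q)>0$, the set $N_Y(g|_L)$ has at most $\kappa-1$ colours other than $c$.

**PROPOSITION 3.** *a) A cell that is not white is always light. For any cell, the times at which it is light form an open subset of $[0,\infty)$.*

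*b) A white cell $Z$ is exposed by some form at each time in $O_Z$, and is light at all other times. If $Z\subset Z'$ are white cells, then $O_{Z'}\subset O_Z$.*

*c) For each cell $Z$ there is a set $\Gamma_Z$ of at most $\kappa$ colours such that the following holds for all $s$ near $d_Z$. If $g\in G_Z(s)$ and $g(q)>0$, then every coloured entry of $Y$ at which $g$ vanishes has its colour in $\Gamma_Z$.*

*Proof.* a) If $Z$ has an entry of colour $c$, then $c$ occurs in all the sets $N_Y(g|_L)$ concerned, and (R3) applies.

Now let $Z$ be light at $s$ with colour $c$. Let $s_\nu\to s$, $g_\nu\in G_Z(s_\nu)$ and $g_\nu(q)=1$. The restrictions $g_\nu|_L$ lie in a compact set, because $q$ is interior to $[Y]\cap L$ in $L$. The set

$$\{(g|_L,t):\ t\geqslant0,\ g\in G_Z(t),\ g(q)=1\}$$

is a projection of a polyhedron, hence closed. So every subsequence of $g_\nu|_L$ has a limit point $g|_L$ with $g\in G_Z(s)$ and $g(q)=1$. By Proposition 2, the same colour $c$ serves for all large $\nu$.

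b) For $s\in(b_Z,d_Z)$, take $g$ in the relative interior of $\Pi_Z$ with $g(q)=1/s$. Then $sg$ exposes $Z$.

If $0\in O_Z$, let $\psi\in G_Z(0)$ be positive at $q$ and at all coloured entries, and let $g$ lie in the relative interior of $\Pi_Z$. By (3), the form $g-\mu$ is nonnegative on $W$ and on the white part of $Y$. It vanishes on $Z$ and is positive at the other white entries outside $Y^+$. So, for large $t$, a multiple of $g-\mu+t\psi$ exposes $Z$ at time $0$.

Let $s>0$ lie outside $O_Z$. The members of $\Pi_Z$ with $g(q)=1/s$, if there are any, form a face of $\Pi_Z$. Its vertices have the same restriction to $L$, by the choice of $q$. Its recession directions vanish at $q$, hence on $L$. So only one set $N_Y(g|_L)$ is concerned, and $Z$ is light by (R3).

If $0\notin O_Z$, then all members of the convex cone $G_Z(0)$ vanish at $q$, or they all vanish at one coloured entry. In both cases $Z$ is light at time $0$. The inclusion $O_{Z'}\subset O_Z$ follows from $\Pi_{Z'}\subset\Pi_Z$.

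c) The vertices of $\Pi_Z$ that minimize $g(q)$ have a common restriction $\xi$ to $L$. Let $\Gamma_Z$ be the set of colours of $N_Y(\xi)$; by (R3) there are at most $\kappa$. Write a member $g$ of $\Pi_Z$ with $g(q)=1/s$ as a convex combination of vertices plus a recession direction. Some vertex with positive weight has value at most $1/s$ at $q$. For $s$ near $d_Z$, it must be a minimizing vertex. All terms are valid for $Y$, so this vertex vanishes at every entry of $Y$ at which $g$ does. ∎

*c) The auxiliary cuts.* We now truncate the white cells. Truncating faces in increasing order is the polar of the classical construction of stellar subdivisions [4]. Here the truncations must also follow the motion.

Let $Z_1,\dots,Z_\ell$ be the white cells with $O_Z\ne\emptyset$, in order of nondecreasing size. The number $\ell$ is bounded. By Proposition 3, the times at which $Z_j$ is not light form a compact subset of $O_{Z_j}$. Working from $j=\ell$ down to $j=1$, choose intervals $I_j=[\alpha_j,\beta_j]\subset O_{Z_j}$, with $\alpha_j<\beta_j$, such that:

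(I1) $Z_j$ is light outside $I_j$, at $\beta_j$, and at $\alpha_j$ if $\alpha_j>0$;

(I2) the conclusion of Proposition 3c) holds for $Z_j$ at all times near $\beta_j$;

(I3) if $Z_i\subsetneq Z_j$, then $I_j\subset I_i$ and $\beta_j<\beta_i$;

(I4) all positive endpoints are distinct.

Choose forms exposing $Z_j$ at $\alpha_j$ and at $\beta_j$, and let $\varphi_j(\tau)$ be their affine interpolation. Given $\varphi(q)=1$, the conditions for exposing are linear in $(\varphi,\tau)$. Hence $\varphi_j(\tau)$ exposes $Z_j$ at every $\tau\in I_j$.

Each $I_j$ will receive a grid $\alpha_j=\tau_0<\dots<\tau_N=\beta_j$, with no positive point common to two grids. We put

$$r_j=\varphi_j(\tau_{\min(i+1,N)})\qquad\text{while }s\in[\tau_{i-1},\tau_i].\tag{4}$$

Take $s^*>0$ beyond all $\beta_j$, with $K_{s^*}=[Y]$. The grid points divide $[0,s^*]$ into closed intervals, called *periods*. An index $j$ is *active* in a period contained in $I_j$, and the form $r_j$ is constant there. In a given period, set

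$$B(s)=K_s\cap\{r_j\geqslant0\text{ for all active }j\}.$$

A time of the period is *regular* unless it equals $\beta_j$ for an active $j$.

Next we describe lists that generate $B(s)$. Each entry has a *support* in $Y\cup W$. The list $X_0(s)$ consists of the entries $y\in Y$, with support $\{y\}$, and of the points $w_s$ for which $w$ belongs to a cell, with support $\{w\}$. Entries other than those of $Y$ are called *moving*.

If $j$ is not active, let $X_j(s)=X_{j-1}(s)$. If $j$ is active, obtain $X_j(s)$ from $X_{j-1}(s)$ as follows.

- Drop the moving entries whose support lies in $Z_j$.
- For each dropped entry $w$, and each entry $z$ whose support does not lie in $Z_j$, add $r_j(z)w-r_j(w)z$, provided that the union of the two supports lies in a cell. The new entry has this union as its support. It has the colour of $z$, or is white if $z$ is white.

Finally, let $X(s)=X_\ell(s)$. Within a period, the supports and colours are constant and the entries depend continuously on $s$.

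After an active stage $i$, no moving entry has its support in $Z_i$, and none is created later. By Proposition 3b) and (I3), every cell properly contained in an active $Z_j$ is an earlier active $Z_i$. Therefore

$$\text{the support of an entry dropped at stage }j\text{ has closure }Z_j.\tag{5}$$

**PROPOSITION 4.** *The grids can be chosen so that the following hold at every regular time $s$.*

*a) For active $j$, the form $r_j$ is negative at the entries dropped at stage $j$. It is positive at every entry of $X_{j-1}(s)$ outside $Y^+$ whose support does not lie in $Z_j$. Consequently, an entry with support $A$ is a combination of $A_s$ with positive coefficients.*

*b) $X(s)$ is an $M'$-list with $M'$ bounded, and $[X(s)]=B(s)$.*

*c) The closure of the support of every moving entry of $X(s)$ is light at time $s$.*

*Proof.* a) We choose the grids in the order $j=1,\dots,\ell$. We prove the sign conditions for $r_j$ at all times of its periods, with one exception: at $s=\beta_j$ the dropped entries have value zero.

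The list $X_{j-1}(s)$ depends only on the earlier grids. Over $I_j$ it is given by finitely many continuous families on compact intervals. Let $x(s)$ be an entry outside $Y^+$ whose support does not lie in $Z_j$. Its support avoids $Y^+$. We claim that

$$\varphi_j(s)(x(s))>0.\tag{6}$$

It suffices that $x(s)$ have a positive coefficient outside $Z_j$. All its coefficients are positive, unless $s=\beta_i$ for an earlier active $i$. In that case $Z_i\not\subset Z_j$, by (I3). An entry created at stage $i$ is then a positive multiple of its dropped parent. By (5), that parent has a positive coefficient outside $Z_j$, and it also has one in $W$. At all other stages both multipliers are positive. This proves (6). It also shows that every moving entry has a positive coefficient in $W$.

By compactness, $\varphi_j(\tau)(x(s))>0$ whenever $|\tau-s|$ is small. So any sufficiently fine grid gives the required positivity.

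The form $\varphi_j(\tau)$ vanishes on $Z_j\cap Y$ and equals $s-\tau$ at $w_s$ for $w\in Z_j\cap W$. In (4) we have $\tau>s$, except at $s=\beta_j$. This gives the sign at the dropped entries.

b) The colour of an entry occurs in its support. Hence dropped entries are white, and one stage turns an $m$-list into an $(m+m^2)$-list. As $\ell$ is bounded, so is $M'$.

Clearly $[Y]\subset[X(s)]\subset B(s)$. Let $z\in B(s)\setminus[Y]$. Write $z$ as a nonnegative combination of $Y\cup W_s$ with the least total weight on $W_s$. Linear programming duality gives a form $g$ with $g\geqslant0$ on $Y$ and $g\geqslant-1$ on $W_s$, tight at all entries used. Then $g/(1+sg(q))\in\Pi$, so $z\in[Z_s]$ for a cell $Z$. On the entries whose support lies in $Z$, our construction is exactly rule (1). These entries therefore generate $[Z_s]\cap B(s)$, which contains $z$.

c) The closure is not an active $Z_j$. So it is light by Proposition 3 and (I1). ∎

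## 4. PROOF OF THE REMOVAL THEOREM

**PROPOSITION 5.** *Let $s$ be regular and let $x$ be a moving entry of $X(s)$. The members of $H$ and the active forms $r_j$ that vanish at $x$ make up a frame $H_x$ of $X(s)$. After one suitable colour is turned white, $x$ has depth at most $\kappa-1$ relative to $X(s)$ and $H_x$.*

*Proof.* Write $H_x=I\cup R$, where $I\subset H$ and $R$ consists of active forms. Let $F$ be the smallest face of $K_s$ containing $x$. The members of $I$ vanish on $F$.

We first show that $R$ is linearly independent on $\operatorname{span}F$. Let $r_j\in R$. The point $x$ is a positive combination of entries of $X_j(s)$, at least one of them moving, and $r_j$ vanishes at all of them. By Proposition 4a), such a moving entry was created at stage $j$. Hence $x$ is a positive combination of entries of $X_{j-1}(s)$ that include a dropped entry $w$. We have $w\in F$ and $r_j(w)<0$, while $r_i(w)=0$ for all $r_i\in R$ with $i<j$. This triangular pattern gives the independence.

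Choose vectors $f_r\in\operatorname{span}F$ dual to the forms $r\in R$, and put

$$\pi(u)=u-\sum_{r\in R}r(u)f_r.$$

Then $\pi$ maps $L(I)$ onto $L(H_x)$ and preserves the values of $I$. The point $x$ is relatively interior to $F$, and the active forms outside $R$ are positive at $x$. So, for small $\varepsilon>0$, the points $x+\varepsilon\pi(y)$, $y\in Y$, and $x+\varepsilon f_r$, $r\in R$, belong to $B(s)$.

Together with $x$, the points $x+\varepsilon\pi(y)$ with $y\in Y\cap L(I)$ span $L(H_x)$. At $x+\varepsilon f_r$, the only positive member of $H_x$ is $r$. At $x+\varepsilon\pi(z_h)$, where $h\in I$, it is $h$. Expressing these points through the entries of $X(s)$ gives (F1) and (F2).

Now let $\xi\neq0$ be a linear function on $L(H_x)$ with $\xi(x)\leqslant0$, and let $\hat g$ be any valid extension of $\xi$. By Farkas' lemma,

$$\hat g=g+\sum_{j\text{ active}}a_jr_j,\qquad a_j\geqslant0,\quad g\text{ valid for }K_s.\tag{7}$$

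All terms vanish at $x$. So only members of $R$ occur in the sum, and $g$ vanishes on $F$. For $u\in L$ we get

$$g(u)=g(\pi u)=\hat g(\pi u)=\xi(\pi u).$$

Thus $\eta=g|_L$ depends only on $\xi$, and not on the extension. If $\eta$ were zero, then $g$ would be a nonnegative combination of $H$ vanishing at $x$, hence a combination of $I$, and $\xi$ would be zero. So $g(q)>0$. By (2), $g\in G_Z(s)$, where $Z$ is the closure of the support of $x$.

If $\hat g$ vanishes at a coloured entry, then $g$ vanishes on its support, and so at an entry of $Y$ of the same colour. Hence every colour of $N_{X(s)}(\xi)$ occurs in $N_Y(\eta)$. Since $Z$ is light at time $s$, the assertion follows. ∎

We now cut $K_0$ down to $K_{s^*}$. All lists below are $M''$-lists with $M''$ bounded. The number of vertices therefore stays below a bounded multiple of $v$, also during each use of the induction hypothesis.

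*a) Motion within a period.* Fix a regular time $s$, and let $s'<s''$ be regular times of the period close to $s$. The list $X(s')\cup X(s'')$, with $Y$ taken once, generates $B(s')$. Delete the moving entries of $X(s')$ one at a time.

When $x(s')$ is deleted, the remaining list is a small perturbation of $X(s)$ with some entries repeated. By Proposition 4a), the sign of a member of $H$, or of an active form, at a given entry is the same at all regular times of the period. So Propositions 5 and 2 apply: after one colour is turned white, $x(s')$ has depth at most $\kappa-1$ relative to the remaining list and $H_x$. The induction hypothesis carries out the deletion by cuts, after which we restore the colour.

Thus $B(s')$ can be cut down to $B(s'')$. By compactness, this holds for any two regular times $s'<s''$ of one period.

*b) Introducing and renewing a cut.* At time $0$, impose the active forms in the order of their indices. The resulting polytopes are the $[X_j(0)]$, by the argument of Proposition 4b). At a time $\alpha_j>0$, the passage to the next period is the single cut $r_j\geqslant0$.

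At an interior grid point $s$ of $I_j$, the old form $r_j$ is a convex combination of the new one and of $\varphi_j(s)$. The latter is valid for $K_s$. So the new cut makes the old one redundant, and again at most one cut leads to the next period.

*c) Discarding a cut.* It remains to pass a time $\beta=\beta_j$. Let $X'(s)$ be the list of the period that begins at $\beta$. In that period $j$ is inactive and the other forms are unchanged. The strict sign conditions of Proposition 4a) hold at $\beta$, so they hold for the same formulas slightly before $\beta$. Proposition 4b) therefore extends to those times as well.

Put $r=\varphi_j(\beta)$. By a), we can reach

$$B(s)=[X'(s)]\cap\{r\geqslant0\}$$

with $s<\beta$ as close to $\beta$ as we wish. We must cut this polytope down to $[X'(\beta)]$.

Call a moving entry of $X'(s)$ *critical* if its support lies in $Z_j$. Critical entries are white. Their supports have closure $Z_j$, since the smaller cells are still active by (I3). As $s\uparrow\beta$, the form $r$ is negative and tends to zero at the critical entries. It has a positive limit at the other moving entries, and it is valid for $Y$.

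Consider a facet of $[X'(s)]$ through a critical entry, for $s\leqslant\beta$ near $\beta$, and write its form as in (7). There are two cases.

*Case 1: $g(q)=0$.* The facet form is a nonnegative combination of $H$ and the active forms. It spans an extreme ray of the cone of valid forms, so it is a multiple of one of them.

*Case 2: $g(q)>0$.* By (2) and (I2), every coloured entry on the facet has its colour in $\Gamma_{Z_j}$. So the entries of all such facets belong to one set of bounded size.

It follows that the critical entries lie on a bounded number of facets, and hence on a bounded number of edges. By rule (1), $B(s)$ is generated by the noncritical entries of $X'(s)$ and a bounded list $E(s)$ of crossing points on these edges. We make $E(s)$ white. As $s\uparrow\beta$, its members approach critical entries of $X'(\beta)$, as points of $R^n$.

Adjoin $X'(\beta)$ to this generating list; it lies in $B(s)$. Then delete the noncritical moving entries of $X'(s)$ one at a time, as in a), with $\beta$ as the reference time. The frames used are valid for $E(s)$, so these additional white entries do not increase any depth. We arrive at $[X'(\beta)\cup E(s)]$.

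For $s$ close to $\beta$, a facet of $[X'(\beta)]$ whose form is negative somewhere on $E(s)$ contains a critical entry. It cannot belong to Case 1, because those forms are valid for $E(s)$. So it belongs to Case 2, and Proposition 1 removes $E(s)$ with a bounded number of additional vertices.

Steps a)–c) lead through all periods to $B(s^*)=[Y]$. This proves Theorem 1. ∎

*Remark 1.* Each level of the induction applies a fixed number of exponentiations to $n+M$. The constant obtained is thus a tower of exponentials of height $O(\kappa+1)$.

## 5. APPLICATION TO OUTER APPROXIMATION

**THEOREM 2.** *Let $T$ be an $n$-dimensional polytope in $R^n$ with $v$ vertices, at most $\kappa$ of them on any facet. Every simplex $S_1\supset T$ can be cut down to $T$ within $C(n,\kappa,n+1)\,v$.*

*Proof.* Give each vertex of $T$ its own colour, and add the vertices of $S_1$ as white entries. Use the empty frame. A nonzero form valid for $T$ vanishes at no more than $\kappa$ of its vertices, so every point has depth at most $\kappa$. Remove the white entries one by one, using Theorem 1. ∎

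For simplicial $T$ we may take $\kappa=n$. Below, $C_n$ denotes a constant depending only on $n$.

**THEOREM 3.** *Let $D$ be a nonempty compact convex set in the interior of a simplex $S_1\subset R^n$.*

*a) Let $f$ be continuous on $S_1$ and let $\gamma<\min_Df$. Let $v(\gamma)$ be the least number of vertices of a polytope $T$ with $D\subset T\subset S_1$ and $\min_Tf>\gamma$. Then some finite sequence of valid cuts, with $|V_k|\leqslant C_nv(\gamma)$ for all $k$, ends in a polytope on which $f>\gamma$.*

*b) If $D$ is a polytope with $v$ vertices, then some infinite sequence of valid cuts has $|V_k|\leqslant C_nv$ for all $k$ and $\bigcap_kS_k=D$.*

*Proof.* a) Take $T$ with $v(\gamma)$ vertices, and put $T_\delta=(1-\delta)T+\delta S_1$ for $0<\delta<1$. This polytope lies in $S_1$, contains $D$ in its interior, and is generated by $(n+1)v(\gamma)$ points. For small $\delta$ we have $f>\gamma$ on $T_\delta$. Move the generating points slightly, within $S_1$, into general position. These properties persist and the polytope becomes simplicial. Now apply Theorem 2.

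b) Let $D_i=(1-2^{-i})D+2^{-i}S_1$ for $i\geqslant1$. Since $D\subset\operatorname{int}S_1$, we have $D_{i+1}\subset\operatorname{int}D_i$. Perturb the $(n+1)v$ generators of $D_i$ to obtain a polytope $T_i$ with $D_{i+1}\subset T_i\subset D_i$. Do this so that the generators of $T_i$ and $T_{i+1}$ together are in general position.

Theorem 2 leads from $S_1$ to $T_1$. To pass from $T_i$ to $T_{i+1}$, give all their generators different colours and use the empty frame. All depths are at most $n$, so Theorem 1 removes the generators of $T_i$ one by one. Finally, $\bigcap_iT_i=D$. ∎

*Remark 2.* Theorems 2 and 3a) are best possible up to the constant factor, since the last polytope alone has at least $v$, respectively $v(\gamma)$, vertices.

*Remark 3.* The polytopes $S_k$ may have many facets, but these need not be stored. Whether two members of $V_k$ span an edge can be decided from $V_k$ by linear programming.

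## 6. AN EXAMPLE FOR SUPPORTING CUTS

A valid cut is *supporting* if its hyperplane meets $D$. We show that linear storage is not attainable with such cuts alone. Let $m$ be the number of facets of a cyclic $n$-polytope with $v$ vertices. This polytope is simplicial, and for fixed $n$ the number $m$ has order $v^{\lfloor n/2\rfloor}$ (see [7]).

**THEOREM 4.** *For $v>n\geqslant2$ there are a simplex $S_1$, a polytope $D\subset\operatorname{int}S_1$ and a concave function $f$, with minimum $f^*$ over $D$, such that:*

*a) some finite sequence of valid cuts, with $|V_k|\leqslant C_nv$ for all $k$, ends in a polytope over which the minimum of $f$ is $f^*$;*

*b) every polytope $S$ obtained from $S_1$ by supporting cuts, with $\min_Sf=f^*$, has at least $m/n$ vertices.*

*Proof.* Let $T$ be a cyclic polytope with $v$ vertices, with $0\in\operatorname{int}T$ and $T\subset\operatorname{int}S_1$. Let $h_T$ be its support function, and put

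$$f(x)=-\min\{t\geqslant0:x\in tT\}.$$

Let $u_1,\dots,u_m$ be the outer unit normals of the facets of $T$. Choose $\eta>0$ so that their mutual distances are at least $5\eta$. Let $U$ be the unit ball. For a small $\delta>0$, we take a polytope $D$ with

$$T+(1-\eta^2/2)\,\delta U\ \subset\ D\ \subset\ T+\delta U.\tag{8}$$

We impose one more condition on $D$. Let $a$ be the largest integer less than $m/n$. Call an $m$-tuple of points of $R^n$ *special* if there are $a$ points such that each member of the tuple lies on a hyperplane spanned by $n$ of them. The special tuples form a semialgebraic set of dimension at most $na+(n-1)m<nm$, so this set is nowhere dense. Start from a polytope satisfying (8) with room to spare, and perturb its vertices so that no $m$ distinct vertices form a special tuple.

Put $\lambda=-f^*$. Then $D\subset\lambda T$ and $\lambda>1$, and $\lambda\to1$ as $\delta\to0$. For small $\delta$ we have $\lambda T\subset\operatorname{int}S_1$. Theorem 2, applied to $\lambda T$, gives a).

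Let $S$ be as in b), so that $T\subset S\subset\lambda T$. For each $i$, fix a point $z_i$ of the $i$-th facet of $T$ that is the centre of an $(n-1)$-ball of radius $\sigma>0$ in this facet. Put $t_i=2(\lambda-1)h_T(u_i)$. For small $\delta$, the point $z_i+t_iu_i$ lies in $S_1\setminus\lambda T$. It therefore violates a facet inequality of $S$ that comes from a supporting cut.

Let $u_i'$ be the outer unit normal of that facet, and $u_i''$ its component orthogonal to $u_i$. Then

$$\langle u_i',z_i+t_iu_i\rangle>h_T(u_i')\geqslant\langle u_i',z_i\rangle+\sigma\|u_i''\|.$$

Hence $\langle u_i',u_i\rangle>0$ and $\|u_i''\|<t_i/\sigma$. For $\delta$ small enough, independently of $S$, this gives $\|u_i'-u_i\|<\eta$.

The hyperplane of this facet contains a vertex $x_i$ of $D$. Write $x_i=y+\delta b$ in any way with $y\in T$ and $b\in U$. By (8),

$$\langle u_i',x_i\rangle\geqslant h_T(u_i')+(1-\eta^2/2)\delta.$$

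So $\langle u_i',b\rangle\geqslant1-\eta^2/2$, whence $\|b-u_i'\|\leqslant\eta$ and $\|b-u_i\|<2\eta$. If $x_i=x_j$ with $i\ne j$, the same $b$ would give $\|u_i-u_j\|<4\eta$, which is impossible.

Thus $x_1,\dots,x_m$ are distinct vertices of $D$, and each lies on a hyperplane spanned by vertices of $S$. Their tuple is not special, so $S$ has more than $a$ vertices. ∎

*Remark 4.* When $D$ is given by its facet inequalities, every cut of [9] is supporting, whichever violated constraint is selected. The stopping rule $x^k\in D$ implies $\min_{S_k}f=f^*$, so b) applies at termination. This remains true for the initial simplex of [9], formula (6). All its facets support $D$, and the final polytope lies in $\lambda T\subset S_1$, so that polytope is again obtained from $S_1$ by supporting cuts.

*Remark 5.* We have not settled whether Theorem 2 holds with a constant independent of $\kappa$, or whether Theorem 3a) remains true when every cut is required to remove $x^k$.
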